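\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newcommand{\vB}{\mathbf B}
\newcommand{\vJ}{\mathbf J}
\newcommand{\vS}{\mathbf S}
\newcommand{\vP}{\mathbf P}
\newcommand{\vK}{\mathbf K}
\newcommand{\vn}{\mathbf n}
\newcommand{\vv}{\mathbf v}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathsf E}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Optimal Modulated Hebbian Learning of Drifting Concepts:\\ A Least Squares Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A boolean perceptron tracks a moving teacher by modulated Hebbian updates, seeing each example once. Vicente, Kinouchi and Caticha found the best such algorithm for large systems by a variational calculation on the macroscopic equations of motion. We give a short, self-contained proof. When the length of the student is set equal to its overlap with the teacher, a learning step becomes a least squares problem, up to a remainder that is nonnegative and of second order. For inputs of fixed length, and under uniform integrability conditions, this yields the optimal modulation for any set of visible variables. For inputs uniform on the sphere, one Gaussian integral then gives the four standard optimized algorithms, which use the current overlap. Under random or worst-case drift, each is shown to have the smallest limiting error at every fixed time among admissible algorithms with the same information. The learning and drift exponents follow.
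\end{abstract}

\section{Introduction}

Lower bounds on the generalization error are most informative when they come with an algorithm that attains them. Online learning in a large perceptron is one of the few settings where both are known exactly. Kinouchi and Caticha \cite{kc92} found the best way to modulate a Hebbian update when the teacher is fixed. Moving teachers were introduced into this theory by Biehl and Schwarze \cite{bs92,bs93}, and bounds for random drift were obtained in \cite{kc93}.

Vicente, Kinouchi and Caticha \cite{vkc} gave the general result. Whatever information the student may use, the best modulation is a conditional average of the discrepancy between the teacher's and the student's fields. It needs no knowledge of the drift when drift and inputs are uncorrelated, and it determines the best possible learning curve. This is the result we prove.

The known derivation has four stages. The updates are expanded in powers of $1/N$, giving coupled equations for the overlap and the lengths of the two vectors. These are turned into differential equations by self-averaging. A functional derivative then locates the optimum, and Bayes' formula evaluates it for each kind of information. Mace and Coolen \cite{mc} review the method. Reents and Urbanczik \cite{ru} made the second stage rigorous for algorithms whose limiting equations are Lipschitz near the trajectory.

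Our procedure is as follows. The length of the student does not affect its answers, so before each step we rescale the student to be the projection of the teacher onto its own direction. We then compute the squared distance between the new teacher and the new student in two ways. This gives Eq.~(\ref{key}), which is exact in every dimension. Its left inequality shows that the least squares update achieves a certain rate of progress. Its right inequality shows that no update is faster in the limit. We need no equations for the lengths and no functional derivative, and a competing algorithm need not have a macroscopic limit at all. The four explicit algorithms are four instances of one likelihood ratio.

Several ingredients are old. Squared distance to the target is the measure of progress in the relaxation method \cite{agmon,ms}. The reading of optimal online learning as a posterior mean is due to Opper and Winther \cite{opper,ow}. That length and overlap stay proportional along the optimal driftless trajectory is visible in the equations of \cite{kc92,vkc}, and the quadratic form that we maximize is the one found there. Our control of fluctuations is a one-sided version of the second moment recursion of \cite{ru}. What we add is the exact two-sided inequality and the short proof it permits.

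The restrictions are those of the model: a single layer, updates along the current input, an algorithm that may use the current overlap, and the limit $N\to\infty$. We state explicitly the integrability that the expansion in \cite{vkc} leaves implicit. Where that paper assumes Gaussian fields, we take inputs uniform on the sphere.

Section II derives the exact inequality and the optimal algorithms. Section III proves optimality of the whole learning curve under random and deterministic drift, and computes the exponents. Section IV concludes.

\section{The least squares approach}

\subsection{Preliminary definitions}

The teacher is a unit vector $\vB\in\mathbb R^N$. The student is a nonzero vector $\vJ$ with direction $\vn=\vJ/|\vJ|$. Their overlap is $\rho=\vB\cdot\vn$, and the generalization error, measured on the uniform distribution, is $e_G=\pi^{-1}\arccos\rho$.

An input $\vS$ has $|\vS|^2=N$ and produces the fields $x=\vn\cdot\vS$ and $y=\vB\cdot\vS$. Its label $\sigma$ is $\sign y$, flipped independently with probability $(1-\kappa)/2$, where $0<\kappa\le1$.\footnote{The modulation functions of \cite{vkc} correspond to $\kappa=1-\chi$. The flip probability in Eq.~(1) of that paper corresponds to $\kappa=1-2\chi$.} The stability is $\Delta=\sigma x$.

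Primes denote quantities after one step, and $\av{\cdot}$ is the average over that step given the whole history. The student moves to
\begin{equation}\label{update}
\vJ'=\Bigl(1-\frac{\Omega}{N}\Bigr)\vJ+\frac{|\vJ|}{N}\,W\sigma\vS\ne0,\qquad \Omega\le N .
\end{equation}
The modulation $W$ is a function of a prescribed set $\cV$ of \emph{visible} variables of the step. The choice of this function may depend on the history, and in particular on $\rho$.

The teacher moves to a unit vector $\vB'$. This may depend on the history and on the example, but not on the student's response to that example. The drift will enter only through
\[
b=N(\vB'-\vB)\cdot\vn,\qquad C=(\vB'-\vB)\cdot\vS .
\]
In the notation of \cite{vkc}, $C=C_{S\eta}-\Lambda y/N$.

A variable $Y$ is \emph{uniformly integrable} (UI) if $\av{|Y|\mathbf 1_{|Y|>t}}\to0$ as $t\to\infty$, uniformly in $N$, the step and the history. In that case, for every fixed $t>0$,
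\begin{equation}\label{ui}
\av{\min(|Y|,Y^2/N)}=o(1),\qquad \Pr(|Y|>tN)=o(1/N).
\end{equation}
All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the step and the history.

We assume throughout that $x^2$, $y^2$, $C^2$ and $|b|$ are UI. An algorithm is \emph{admissible} if, for each $\epsilon>0$, the variables $W^2$ and $|\Omega|$ are UI over the steps with $\rho\ge\epsilon$. This expresses that $W$ and $\Omega$ are of order one. It allows discontinuous modulations, and modulations that diverge as $\rho\to0$.

\subsection{An exact relation for the overlap}

Write $\rho_+=\max(\rho,0)$ and set
\[
q=\rho_+^2,\qquad \vP=\rho_+\vn,\qquad z=(\vB-\vP)\cdot\vS=y-\rho_+x .
\]
The vector $\vP$ is the point of the student's ray nearest to the teacher, and $|\vB-\vP|^2=1-q$.

Suppose that $\vK=\vP+g\vS/N$ is a positive multiple of $\vJ'$. Expanding the square gives
\[
|\vB'-\vK|^2=1-q-\frac{X(g)}N,\qquad X(g)=2\rho_+b+2g(z+C)-g^2 .
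\]
On the other hand, $\vK$ lies on the new student's ray. Hence $|\vB'-\vK|^2$ is at least $1-q'$, and by Pythagoras it equals $1-\rho'^2+(|\vK|-\rho')^2$. Since $q'\le\rho'^2$, we obtain
\begin{equation}\label{key}
\boxed{\;0\;\le\; q'-q-\frac{X(g)}N\;\le\;\bigl(|\vK|-\rho'\bigr)^2 .\;}
\end{equation}

The right side is of second order, because $|\vK|$ and $\rho'$ are both close to $\rho$. To make this precise, take $\rho>0$ and put
\[
X=X(\rho W\sigma),\qquad Y=|b|+|\Omega|+x^2+y^2+C^2+W^2 .
\]
We claim that, with absolute constants,
\begin{equation}\label{rem}
|N(q'-q)-X|+N(\rho'-\rho)^2=O\bigl(\min(Y,Y^2/N)\bigr).
\end{equation}
If $Y>N/2$ this is immediate, since $X=O(Y)$ and overlaps are bounded.

If $Y\le N/2$, then $\vJ'$ is a positive multiple of $\vv=\vn+f\vS/N$, where $f=W\sigma/(1-\Omega/N)$. We have
\[
|\vv|^2=1+\frac{2fx+f^2}{N},\qquad \rho'|\vv|=\vB'\cdot\vv=\rho+\frac{b+f(y+C)}{N}.
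\]
So $|\vv|-1$ and $\rho'-\rho$ are $O(Y/N)$. With $\vK=\rho\vv$ and $g=\rho f$, the right side of (\ref{key}) is therefore $O(Y^2/N^2)$. Finally $X(\rho f)-X=O(Y^2/N)$, because $|f-W\sigma|\le2|W|Y/N$. This proves (\ref{rem}).

\subsection{Optimization of algorithms}

It remains to maximize $\av X$. Let $W^*$ be the conditional average of $\sigma(z+C)/\rho$ given $\cV$. Since $W$ is a function of $\cV$,
\begin{equation}\label{square}
\av X-2\rho\av b=q\av{2WW^*-W^2}=q\av{W^{*2}}-q\av{(W-W^*)^2}.
\end{equation}
Averaging (\ref{rem}) and using (\ref{ui}), we have proved the following.

\begin{theorem}[Optimal modulation]\label{local}
Let $|\vS|^2=N$, and let $x^2,y^2,C^2,|b|$ be UI. For any set $\cV$ of visible variables put
\begin{equation}\label{wstar}
W^*=\Bigl\langle \frac{(y+C)\sigma}{\rho}-\Delta\;\Big|\;\cV\Bigr\rangle .
\end{equation}
For each $\epsilon>0$, every admissible algorithm satisfies, at the steps with $\rho\ge\epsilon$,
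\[
N\av{q'-q}=2\rho\av b+q\av{W^{*2}}-q\av{(W-W^*)^2}+o(1),\qquad N\av{(\rho'-\rho)^2}=o(1).
\]
\end{theorem}

The modulation $W^*$ is itself admissible, by Jensen's inequality. For $\epsilon\le\rho\le1-\epsilon$, Taylor's formula and the second estimate convert the first into a statement about the error. The rate $N\av{e_G'-e_G}$ exceeds its value for $W^*$ by
\[
\frac{\rho}{2\pi\sqrt{1-\rho^2}}\,\av{(W-W^*)^2}+o(1).
\]
Thus $W^*$ gives the fastest decrease of the error, and it is the only modulation that does so, up to $o(1)$ in mean square. Equation~(\ref{wstar}) is the general formula of \cite{vkc}, including the correction for drift correlated with the input.

We now evaluate it for $C=0$ and Gaussian fields, with $\cV$ a function of $(x,\sigma)$. Let $\E$ be the average in which $x,y$ are standard Gaussians with correlation $\rho\in(0,1)$. Let $\E_0$ be the average over an example \emph{on the teacher's decision boundary}: $x$ has its law given $y=0$, which is $\mathcal N(0,1-q)$, and $\sigma$ is an independent fair sign. We write $\varphi$ for the standard Gaussian density, $H(s)=\int_s^\infty\varphi$, and $\lambda=\sqrt{1-q}/\rho$.

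Given $x$, the residual $z$ is a centered Gaussian of variance $1-q$. Integration by parts gives $\E[z\sign y\mid x]=2(1-q)\,p(y=0\mid x)$, where $p$ denotes densities. Also $p(y=0\mid x)\,p(x)=\varphi(0)\,p(x\mid y=0)$. The label equals $s=\pm1$ with probability $(1+\kappa s\sign y)/2$. Hence, for any bounded $W$,
\[
\E[\sigma zW]=\frac\kappa2\sum_{s=\pm1}\E[z\sign(y)\,W(x,s)]=w\,\E_0[W],\qquad w=\kappa\sqrt{2/\pi}\,(1-q).
\]
This identifies the conditional average. If $\ell$ is the likelihood ratio of the visible variables under $\E_0$ relative to $\E$, then
\begin{equation}\label{ratio}
\rho W^*=w\,\ell,\qquad G(q):=q\,\E[W^{*2}]=w^2\,\E_0[\ell].
\end{equation}
An example is weighted by how much it resembles one on the decision boundary.

Under both averages $\sigma$ is a fair sign independent of $\Delta$. So $\ell$ can be read off from the two laws of $\Delta$.

\begin{description}
\item[Annealed Hebb Algorithm, $\cV=\{\sigma\}$:] Here $\ell=1$, so
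\[
W_{AH}=\kappa\sqrt{2/\pi}\,\lambda^2\rho,\qquad G_{AH}=\frac2\pi\kappa^2(1-q)^2 .
\]

\item[Step Algorithm, $\cV=\{\sigma,\sign x\}$:] The two signs of $\Delta$ have probabilities $1/2$ under $\E_0$ and $(1\pm\kappa\tau)/2$ under $\E$, where $\tau=1-2e_G=\frac2\pi\arcsin\rho$. So
\[
W_{Step}=\frac{W_{AH}}{1+\kappa\tau\sign\Delta},\qquad G_{Step}=\frac{G_{AH}}{1-\kappa^2\tau^2}.
\]

\item[Symmetric Weight Algorithm, $\cV=\{\sigma,|x|\}$:] The ratio of the two Gaussian densities is $\ell=e^{-x^2/2\lambda^2}/\sqrt{1-q}$. So
\[
W_{SW}=\kappa\sqrt{2/\pi}\,\lambda\,e^{-x^2/2\lambda^2},\qquad G_{SW}=\frac{G_{AH}}{\sqrt{1-q^2}} .
\]

\item[Optimal Algorithm, $\cV=\{\sigma,x\}$:] Under $\E$ the density of $\Delta$ is $\varphi(\Delta)[1-\kappa+2\kappa H(-\Delta/\lambda)]$. With $Z$ a standard Gaussian and $m(s)=\kappa\varphi(s)/[\frac{1-\kappa}2+\kappa H(s)]$, we get
\[
W_{OPT}=\lambda\,m(-\Delta/\lambda),\qquad G_{OPT}=\kappa\sqrt{2/\pi}\,(1-q)^{3/2}\,\E\,m(\rho Z).
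\]
\end{description}

In every case $G(0)=2\kappa^2/\pi$, and $0<G(q)\le\E z^2=1-q$ for $q<1$. At $q=1$ we set $W^*=G=0$.

Each $G$ is continuously differentiable on $[0,1)$. For the Step Algorithm this holds because $\tau^2$ is a power series in $q$. For the last algorithm, $dm/ds=m(m-s)$, and Mills' inequality gives $0<m\le\varphi/H\le1+|s|$. The derivatives of $m$ thus grow at most polynomially, and $\frac{d}{dq}\E\,m(\sqrt qZ)=\frac12\E\,m''(\sqrt qZ)$ is continuous.

The \emph{optimized algorithm} for $\cV$ will mean the following rule. When $\rho>0$ it uses $\Omega=0$ and the closed form above, so that $g=\rho W^*\sigma$ in (\ref{key}). When $\rho\le0$ it restarts from the Hebbian term $\sigma\vS$, using $\Omega=N$ and $W=1$. In that case $\vP=0$, and we take $g=\kappa\sqrt{2/\pi}\,\sigma$. In both cases
\begin{equation}\label{gopt}
\E[2gz-g^2]=G(q),\qquad \E g^4\le\E z^4\le3,
\end{equation}
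the second bound by Jensen's inequality.

\section{Learning drifting concepts}

From now on each input is uniform on the sphere and independent of the history, and $\cV$ is one of the four sets above. The two drifts below are independent of the current example, so $\av{C^2}=\av{|\vB'-\vB|^2}$. We check for each that $|b|$ is UI and that
\begin{equation}\label{drift}
\av{C^2}=o(1),\qquad 2\rho_+\av b=-h(q)+o(1)
\end{equation}
for an explicit function $h$. The amplitude $D\ge0$ may be a continuous function of the time $\alpha=\mu/N$, where $\mu$ counts the steps. We suppress this dependence and work on a bounded interval of $\alpha$.

\subsection{Random drift}

Here $\vB'=(\vB+\vec\eta/N)/\nu$, where $\nu$ is the normalizing factor. The fresh random vector $\vec\eta$ has mean zero and covariance $2D$ times the identity. We assume that $|\vec\eta|^2/N$ is UI, as it is for independent components with a fixed law.

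The variable $t=N(\nu^2-1)=2\vB\cdot\vec\eta+|\vec\eta|^2/N$ is UI and has mean $2D$. Moreover
\[
b=\vn\cdot\vec\eta-\frac{\vB'\cdot\vn}{1+\nu}\,t .
\]
The coefficient of $t$ is bounded, and it tends to $\rho/2$ in probability because $|\vB'-\vB|\le2|\vec\eta|/N$. So $|b|$ is UI, $\av b=-D\rho+o(1)$ and $\av{C^2}\le8D/N$. Thus (\ref{drift}) holds with
\[
h(q)=2Dq .
\]

\subsection{Deterministic drift}

Here $\vB'$ minimizes $\vB'\cdot\vn$ subject to $\vB'\cdot\vB=\cos\gamma=1-D/N^2$. Therefore $\vB'\cdot\vn=\rho\cos\gamma-\sqrt{1-\rho^2}\sin\gamma$. It follows that $b=-\sqrt{2D(1-\rho^2)}+o(1)$ and $\av{C^2}=2D/N^2$. Thus (\ref{drift}) holds with
\[
h(q)=2\sqrt{2Dq(1-q)} .
\]

\subsection{The best learning curve}

Put $F=G-h$. We first show that
\begin{equation}\label{meanX}
\av X\le F(q)+o(1)
\end{equation}
for any admissible algorithm at the steps with $\rho\ge\epsilon$. We also show that equality holds, at all steps, for $X=X(g)$ of the optimized algorithm.

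The component $\xi$ of $\vS$ in a plane containing $\vn$ and $\vB$ has density $\frac{N-2}{2\pi N}(1-|\xi|^2/N)_+^{(N-4)/2}$. For $N\ge4$ this is at most $e^2$ times the standard Gaussian density, and it converges to that density pointwise, hence in total variation. In particular $x^2$ and $y^2$ are UI.

The term in $C$ drops out of $\av X$ by (\ref{drift}) and the Cauchy--Schwarz inequality. By uniform integrability, clipping $W$ at a large constant changes $\av X$ arbitrarily little. For bounded $W$ we may replace $\av{\cdot}$ by $\E$ at a cost $o(1)$, and then (\ref{square}) gives (\ref{meanX}). For the optimized algorithm, (\ref{gopt}) makes $g^2$ UI under both laws. That algorithm is therefore admissible, its $X$ is UI, and (\ref{gopt}) gives equality.

Now let $r(\alpha)$ solve
\begin{equation}\label{ode}
\frac{dr}{d\alpha}=F(r),\qquad r(0)=q_0\in[0,1).
\end{equation}
The function $F$ is continuous, with $F(0)>0$ and $F(q)\le1-q$. So a solution exists for all times, and it lies in $(0,1)$ for $\alpha>0$. Also $F$ is bounded, and its derivative is bounded above on every interval $(0,r_1]$ with $r_1<1$. Hence for each $T$ there is an $L>0$ such that
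\begin{equation}\label{lip}
(q-r)\bigl(F(q)-F(r)\bigr)\le L(q-r)^2\qquad\text{for } q\in[0,1],\ r=r(\alpha),\ \alpha\le T .
\end{equation}
In particular the solution is unique.

\begin{theorem}[Best possible generalization]\label{global}
Let the inputs be uniform on the sphere, let $\cV$ be one of the four sets above, and let the drift be random or deterministic as above. Suppose the initial value of $q$ tends to $q_0<1$. Fix $T$, and let $\mathbb E$ denote the average over the whole run. As $N\to\infty$, uniformly in $\mu\le NT$:
\begin{enumerate}
\item[(a)] every admissible algorithm satisfies $\mathbb E\,\bigl(q^\mu-r(\mu/N)\bigr)_+^2\to0$;
\item[(b)] the optimized algorithm satisfies $\mathbb E\,\bigl(q^\mu-r(\mu/N)\bigr)^2\to0$.
\end{enumerate}
Thus, at every fixed $\alpha>0$, the smallest error that an admissible algorithm can attain in the limit, in probability, is $\pi^{-1}\arccos\sqrt{r(\alpha)}$.
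\end{theorem}

\begin{proof}
Write $r=r(\mu/N)$ and $r'=r((\mu+1)/N)$, so that $N(r'-r)=F(r)+o(1)$. Both parts use the elementary inequality
\begin{equation}\label{plus}
(u+\zeta)_+^2\le u_+^2+2u_+\zeta+\zeta^2 .
\end{equation}

(a) Fix $\epsilon>0$, and let $u=q-r-4\epsilon^2$ and $\zeta=u'-u$. If $\rho\ge\epsilon$, then (\ref{rem}) and (\ref{meanX}) give
\[
N\av\zeta\le F(q)-F(r)+o(1),\qquad N\av{\zeta^2}=o(1).
\]
By (\ref{plus}), (\ref{lip}) and $u\le1$,
\begin{equation}\label{rec}
\av{(u')_+^2}\le\Bigl(1+\frac{2L}N\Bigr)u_+^2+\frac{8L\epsilon^2+o(1)}N .
\end{equation}

If $\rho<\epsilon$, one step cannot raise the overlap much, whatever $W$ is. Indeed, write $\vJ'=a_1\vn+a_2\vS$ with $a_1\ge0$. Then $|\vJ'|\ge\sqrt{1-x^2/N}\,\max(a_1,|a_2|\sqrt N)$, and so
\[
\rho'\sqrt{1-x^2/N}\le\epsilon+\frac{|b|}N+\frac{|y+C|}{\sqrt N}.
\]
By (\ref{ui}), $\rho'\le2\epsilon$, and hence $u'\le0$, except with probability $o(1/N)$. So (\ref{rec}) holds in this case too.

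Iterating (\ref{rec}) gives $\mathbb E\,u_+^2\le8L\epsilon^2Te^{2LT}+o(1)$. Since $\epsilon$ is arbitrary, (a) follows.

(b) Let $u=r-q$. The left inequality of (\ref{key}) gives $u'-u\le r'-r-X/N$ at every step. Let $\zeta$ be the right side, clipped to $[-2,2]$. Then $u'\le u+\zeta$ still holds. Since $X$ is UI and (\ref{meanX}) is now an equality,
\[
N\av\zeta=F(r)-F(q)+o(1),\qquad N\av{\zeta^2}=o(1).
\]
So (\ref{rec}) holds with $\epsilon=0$, and $\mathbb E\,u_+^2\to0$. Together with (a), this proves (b).
\end{proof}

\subsection{Asymptotic behavior: learning and drift exponents}

We now take $D$ constant and study the limiting curve (\ref{ode}). Put $\theta=\arccos\sqrt q=\pi e_G$. The four formulas for $G$ have the form $G\sim c\,\theta^k$ as $q\to1$. Table~\ref{tab} lists $k$ and $c$ for $\kappa=1$. With noise, $c$ changes, and $k$ is unchanged except for the Step Algorithm, where it becomes $4$.

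Without drift, $r$ increases to $1$ and $\frac d{d\alpha}(1-r)^{1-k/2}\to(k/2-1)c$. Hence
\[
e_G\sim\frac1\pi\bigl[(k/2-1)\,c\,\alpha\bigr]^{-1/(k-2)}\qquad(\alpha\to\infty).
\]

With drift, $F$ is positive at $0$ and negative just below $1$. The monotone solution $r$ therefore converges to a root of $G=h$ in $(0,1)$. As $D\to0$ all such roots tend to $1$, because $h\to0$ uniformly while $G>0$ on $[0,1)$. The equation $G=h$ then reads $c\theta^k\sim2D$ for random drift and $c\theta^k\sim2\sqrt{2D}\,\theta$ for deterministic drift. The residual errors are
\[
e_G^\infty\sim\frac1\pi\Bigl(\frac{2D}c\Bigr)^{1/k}\quad\text{(random)},\qquad
e_G^\infty\sim\frac1\pi\Bigl(\frac{8D}{c^2}\Bigr)^{1/(2k-2)}\quad\text{(deterministic)}.
\]

\begin{table}[htb]
\centering
\caption{Asymptotic errors without noise. The numerical prefactors agree with those tabulated in \cite{vkc}.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
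\hline
 & $k$ & $c$ & No drift & Random & Deterministic\\
\hline
Annealed Hebb & 4 & $2/\pi$ & $0.40\,\alpha^{-1/2}$ & $0.42\,D^{1/4}$ & $0.52\,D^{1/6}$\\
Symmetric & 3 & $\sqrt2/\pi$ & $1.41\,\alpha^{-1}$ & $0.52\,D^{1/3}$ & $0.80\,D^{1/4}$\\
Step & 3 & $1/2$ & $1.27\,\alpha^{-1}$ & $0.51\,D^{1/3}$ & $0.76\,D^{1/4}$\\
Optimal & 3 & $\sqrt{2/\pi}\int\varphi^2/H\approx0.72$ & $0.88\,\alpha^{-1}$ & $0.45\,D^{1/3}$ & $0.63\,D^{1/4}$\\
\hline
\end{tabular}
\end{table}

Define the exponents by $e_G\propto\alpha^{-\beta}$ and $e_G^\infty\propto D^{1/\delta}$. Then $\beta=1/(k-2)$, while $\delta=k$ or $\delta=2k-2$. Eliminating $k$ gives, for these algorithms, the relations found in \cite{vkc}:
\[
\delta=\frac1\beta+2\quad\text{(random drift)},\qquad\delta=\frac2\beta+2\quad\text{(deterministic drift)}.
\]

\section{Conclusions}

The optimal modulation and the best learning curve both follow from computing one squared distance in two ways. We close with the main points and the limits of the argument.

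\begin{itemize}
\item \textbf{Learning as regression:} Once the student has been rescaled to the projection of the teacher, the best update is the least squares estimate of the residual field. The shortfall of any other admissible modulation is proportional to its mean square distance from this estimate.

\item \textbf{Independence of the drift:} When $C$ is negligible, the drift contributes to (\ref{key}) only a term that does not involve $g$. The same modulation therefore serves a fixed, a diffusing and a fleeing teacher.

\item \textbf{One formula for four algorithms:} For Gaussian fields, the optimized algorithms differ only in which part of the example enters the likelihood ratio (\ref{ratio}).

\item \textbf{Limits:} The bounds concern updates of the form (\ref{update}), and $N\to\infty$ is taken before $\alpha\to\infty$. As in \cite{vkc}, the optimized algorithms use the overlap $\rho$. We prove nothing about the estimators of $\rho$ that are explored numerically in that paper.
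\end{itemize}

\end{document}
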